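# A Short Proof of Strong Consistency for Distributed Identification with Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Chen and Zhao showed that agents on a time-varying network, each observing one bit of a noisy linear output per step, can identify their common parameter by a sign algorithm with expanding truncations. A short proof of their theorem is given here. Once the network average is shifted by the tail of one convergent series, its squared distance to the true parameter decreases on each sample path, up to summable errors. This single inequality shows both that the truncations stop and that the estimates converge. The proof also covers unbounded regressors that are only stationary, ergodic and square integrable.

## 1. Introduction

In a network of inexpensive sensors, a node may be able to tell only whether its output lies below a threshold, and its input may excite only part of the unknown parameter. The nodes must then cooperate in order to identify the system. Fu, Chen and Zhao [1] proposed an algorithm for this task and proved that every agent's estimate converges almost surely to the true parameter. This paper gives a simpler proof of that result, [1, Theorem 1].

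The algorithm is a network version of the truncated sign algorithm, which Chen and Yin [2] analyzed for one agent with stationary ergodic signals. Its truncation mechanism is due to Lei and Chen [3]. The proof in [1] estimates the trajectory along convergent subsequences and splits a state-dependent noise into four parts. It then uses a convergence theorem for mixing series, a level-crossing argument adapted from [3], and finally the general convergence theorem of [3]. Recent work on binary identification, such as the distributed projection method of [4] and the centralized projection-free method of [5], treats other algorithms, which use the noise distribution. We know of no proof of the theorem of [1] other than the original one.

Our argument has three steps. First, we subtract from each update its value at the true parameter. The subtracted term does not involve the estimates, and what remains is a descent direction for every realization of the data. Second, we sum the resulting inequality. This bounds the estimates uniformly over all restarts, so the truncations stop. Third, the same sum shows that a nonnegative loss is summable with weights $1/k$, and the ergodic theorem then identifies every limit point. No convergence theorem for stochastic approximation is used, and no lemma of [1] or [3] is assumed.

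Several ingredients are borrowed. Absorbing a noise tail into the iterate is the perturbed-state device of stochastic approximation [6]. Our loss is the remainder of the absolute value after linearization, familiar from least absolute deviation regression [7], [8]. Comparing each agent with the average follows Nedić and Ozdaglar [9]. The bookkeeping of truncation numbers condenses [3, Remark 3.1, Lemmas 4.1–4.2] and [1, Lemma 3]. The contribution here is to combine these so that no state-dependent noise has to be estimated.

Section 2 recalls the algorithm, and Section 3 gives the assumptions and the loss. Section 4 proves the theorem. An example and closing comments follow in Sections 5 and 6. The Appendix proves a standard matrix estimate and states the two textbook results that we use.

| Notation | Meaning |
|---|---|
| $\lVert v\rVert$, $v^T$ | Euclidean norm, transpose |
| $\mathbb I_{[\cdot]}$, $\mathbb E$ | Indicator, expectation |
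| $\mathbf 1$ | Vector of ones |
| $\operatorname{sgn}t$ | $1$ for $t\ge0$ and $-1$ for $t<0$ |

## 2. The Model and the Identification Algorithm

Let $\mathcal V=\{1,\dots,N\}$ be the set of agents and $\mathcal E(k)$ the set of directed links at time $k$, including all self-loops. Agent $i$ hears from the agents in $N_i(k)=\{j:(j,i)\in\mathcal E(k)\}$. The weight matrix $W(k)=[w_{ij}(k)]$ is nonnegative, with $w_{ij}(k)>0$ exactly when $j\in N_i(k)$.

The input $\phi_{i,k}\in\mathbb R^l$, the noise $d_{i,k+1}$ and the output of agent $i$ are related by

$$y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1},$$

where $\theta^*\in\mathbb R^l$ is unknown. Write $e_{i,k}(\theta)=y_{i,k+1}-\phi_{i,k}^T\theta$ for the residual. An agent holding the estimate $\theta_{i,k}$ sets its sensor threshold to $\phi_{i,k}^T\theta_{i,k}$ and so observes $\operatorname{sgn}e_{i,k}(\theta_{i,k})$.

The algorithm of [1] starts from arbitrary estimates $\theta_{i,1}$ and truncation numbers $\sigma_{i,1}=0$. For $k\ge1$ it computes

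$$\hat\sigma_{i,k}=\max_{j\in N_i(k)}\sigma_{j,k},\tag{1}$$

$$\theta'_{i,k+1}=\Big\{\sum_{j}w_{ij}(k)\theta_{j,k}\mathbb I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+\frac1k\phi_{i,k}\operatorname{sgn}e_{i,k}(\theta_{i,k})\Big\}\mathbb I_{[\sigma_{i,k}=\hat\sigma_{i,k}]},\tag{2}$$

$$\theta_{i,k+1}=\theta'_{i,k+1}\mathbb I_{[\|\theta'_{i,k+1}\|\le\hat\sigma_{i,k}]},\tag{3}$$

$$\sigma_{i,k+1}=\hat\sigma_{i,k}+\mathbb I_{[\|\theta'_{i,k+1}\|>\hat\sigma_{i,k}]}.\tag{4}$$

Call step $k$ *regular* if all truncation numbers at times $k$ and $k+1$ have one common value. At a regular step the algorithm reduces to

$$\theta_{i,k+1}=\sum_jw_{ij}(k)\theta_{j,k}+\frac1k\phi_{i,k}\operatorname{sgn}e_{i,k}(\theta_{i,k}),\qquad i\in\mathcal V.\tag{5}$$

## 3. Assumptions on the Signals and the Network

The hypotheses of [1] are the following.

- **C1)** For every $i$, the sequence $\{\phi_{i,k}\}$ is strictly stationary, bounded by a constant, and $\alpha$-mixing at a geometric rate, and $\phi_{i,k}$ has a density.
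- **C2)** $\sum_i\mathbb E[\phi_{i,k}\phi_{i,k}^T]$ is positive definite.
- **C3)** For every $i$, the sequence $\{d_{i,k+1}\}$ is iid and independent of the sequence $\{\phi_{i,k}\}$. Its distribution function equals $1/2$ at $0$, and it has a continuous density that is positive at $0$.
- **C4)** Every $W(k)$ is doubly stochastic, and its positive entries are at least a fixed $\kappa\in(0,1)$. The links that occur infinitely often form a strongly connected digraph $(\mathcal V,\mathcal E_\infty)$. For some integer $B\ge1$, each of these links occurs in every $B$ consecutive steps.

A stationary $\alpha$-mixing sequence is ergodic. Hence C1) implies the following condition, which is all that we use of it.

- **C1′)** For every $i$, the sequence $\{\phi_{i,k}\}$ is strictly stationary and ergodic, with $\mathbb E\|\phi_{i,1}\|^2<\infty$.

**Remark 1.** Put $D=NB$ and $\Phi(k,s)=W(k)\cdots W(s)$, with $\Phi(s-1,s)$ the identity. Under C4) there are $c>0$ and $\rho\in(0,1)$ such that, for all $i,j$, all $s\ge1$ and all $k\ge s-1$,

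$$\Phi_{ij}(s+D-1,s)>0,\qquad\Big|\Phi_{ij}(k,s)-\frac1N\Big|\le c\rho^{k-s+1}.\tag{6}$$

These facts are well known [9], and the Appendix includes a proof.

Define the centered update and the loss by

$$u_{i,k}(\theta)=\phi_{i,k}\big(\operatorname{sgn}e_{i,k}(\theta)-\operatorname{sgn}d_{i,k+1}\big),\qquad h_{i,k}(\theta)=|e_{i,k}(\theta)|-e_{i,k}(\theta)\operatorname{sgn}d_{i,k+1}.$$

Clearly $\|u_{i,k}(\theta)\|\le2\|\phi_{i,k}\|$. The function $h_{i,k}$ is nonnegative, vanishes at $\theta^*$, and is Lipschitz with constant $2\|\phi_{i,k}\|$. In particular, $h_{i,k}(\theta)$ is integrable under C1′). Set

$$h_k=\sum_ih_{i,k},\qquad H(\theta)=\mathbb Eh_1(\theta),\qquad g_k=\sum_i\|\phi_{i,k}\|,\qquad\mu=\mathbb Eg_1,\qquad b_k=\frac{g_k}{k}.$$

**Lemma 1.** *For every realization of the data and all $x,\theta\in\mathbb R^l$,*

$$(x-\theta^*)^Tu_{i,k}(\theta)\le-h_{i,k}(x)+4\|\phi_{i,k}\|\,\|x-\theta\|.\tag{7}$$

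*Moreover, under C1′), C2) and C3), $H(\theta)>0$ for all $\theta\ne\theta^*$.*

*Proof.* Write $e=e_{i,k}(\theta)$ and $d=d_{i,k+1}$, so that $\phi_{i,k}^T(\theta-\theta^*)=d-e$. Then

$$(\theta-\theta^*)^Tu_{i,k}(\theta)=(d-e)(\operatorname{sgn}e-\operatorname{sgn}d)=(d\operatorname{sgn}e-|d|)-h_{i,k}(\theta)\le-h_{i,k}(\theta).$$

Both $(x-\theta)^Tu_{i,k}(\theta)$ and $h_{i,k}(x)-h_{i,k}(\theta)$ are at most $2\|\phi_{i,k}\|\|x-\theta\|$, so (7) follows.

Let $\theta\ne\theta^*$. By C2), for some $i$ the variable $a=\phi_{i,1}^T(\theta-\theta^*)$ is nonzero with positive probability. By C3), $d_{i,2}$ then lies strictly between $0$ and $a$ with positive probability. On that event $h_{i,1}(\theta)=2|d_{i,2}-a|>0$. ∎

## 4. Strong Consistency of the Estimates

**Theorem 1.** *Under C1)–C4), and more generally under C1′) and C2)–C4), the estimates produced by (1)–(4) satisfy*

$$\lim_{k\to\infty}\theta_{i,k}=\theta^*\quad\text{a.s. for every }i\in\mathcal V.$$

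We assume C1′) and C2)–C4) throughout this section and use three lemmas.

- Lemma 2 gives the almost sure properties of the data. It does not involve the algorithm.
- Lemma 3 sums the descent inequality over consecutive regular steps.
- Lemma 4 deduces that all steps are eventually regular.

**Lemma 2.** *With probability one, the series*

$$r_k=\frac1N\sum_i\sum_{n\ge k}\frac1n\phi_{i,n}\operatorname{sgn}d_{i,n+1}$$

*converge, so that $r_k\to0$, and*

$$\beta:=\Big(\sum_kb_k^2\Big)^{1/2}<\infty,\qquad\sum_kb_k\|r_k\|<\infty,\tag{8}$$

$$\frac1n\sum_{k=1}^ng_k\to\mu,\qquad\frac1n\sum_{k=1}^nh_k(\theta)\to H(\theta)\quad\text{for all }\theta\in\mathbb R^l.\tag{9}$$

*Proof.* Fix $i$. By C3), the signs $\operatorname{sgn}d_{i,n+1}$ are iid, have mean zero, and are independent of $\{\phi_{i,k}\}$. The terms of the inner series are therefore martingale differences, for the filtration generated by the whole input sequence of agent $i$ and its successive noises. Their second moments are $n^{-2}\mathbb E\|\phi_{i,1}\|^2$.

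By Theorem A in the Appendix, each inner series converges a.s., and $\mathbb E\|r_k\|^2=O(k^{-1})$. Since $\mathbb Eb_k^2=O(k^{-2})$, the Cauchy–Schwarz inequality gives $\mathbb E[b_k\|r_k\|]=O(k^{-3/2})$. Thus both sums in (8) have finite expectation.

Theorem B, applied to each agent separately, gives (9) a.s. for all $\theta\in\mathbb Q^l$. The functions $n^{-1}\sum_{k\le n}h_k$ and $H$ share the finite Lipschitz constant $2\sup_nn^{-1}\sum_{k\le n}g_k$, so the convergence extends to all $\theta$. ∎

From now on we fix a sample path on which Lemma 2 holds. The rest of the proof is deterministic. Define the average, the disagreement and the shifted average by

$$\theta_k=\frac1N\sum_i\theta_{i,k},\qquad\delta_k=\max_i\|\theta_{i,k}-\theta_k\|,\qquad x_k=\theta_k+r_k.$$

Since $W(k)$ is doubly stochastic, averaging (5) shows that at every regular step

$$x_{k+1}=x_k+\frac1{Nk}\sum_iu_{i,k}(\theta_{i,k}),\qquad\text{and hence}\quad\|x_{k+1}-x_k\|\le2b_k.\tag{10}$$

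**Lemma 3.** *For every $R\ge0$ there is $K(R)<\infty$ with the following property. Whenever $s\le t$, the steps $s,\dots,t-1$ are regular, and $\max_i\|\theta_{i,s}\|\le R$, each of*

$$\max_i\|\theta_{i,t}\|,\qquad\sum_{k=s}^t\delta_k^2,\qquad\sum_{k=s}^{t-1}\frac{h_k(x_k)}k$$

*is at most $K(R)$.*

*Proof.* Iterate (5) from time $s$, subtract the average, and apply (6). For $s\le k\le t$ this gives

$$\delta_k\le cNR\rho^{k-s}+c\sum_{n=s}^{k-1}\rho^{k-1-n}b_n.$$

The right side is the convolution of $(c\rho^n)_{n\ge0}$ with $(NR,b_s,b_{s+1},\dots)$. Young's inequality $\|v*w\|_{\ell^2}\le\|v\|_{\ell^1}\|w\|_{\ell^2}$ therefore yields

$$\Big(\sum_{k=s}^t\delta_k^2\Big)^{1/2}\le A:=\frac{c(NR+\beta)}{1-\rho}.\tag{11}$$

Next expand $\|x_{k+1}-\theta^*\|^2$ using (10), and apply (7) with $x=x_k$ and $\theta=\theta_{i,k}$. Since $\|x_k-\theta_{i,k}\|\le\delta_k+\|r_k\|$, we obtain the descent inequality

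$$\|x_{k+1}-\theta^*\|^2+\frac2{Nk}h_k(x_k)\le\|x_k-\theta^*\|^2+8b_k(\delta_k+\|r_k\|)+4b_k^2.\tag{12}$$

Sum over $s\le k<t$, noting that $\sum_{k=s}^{t-1}b_k\delta_k\le\beta A$ by (11). With $\bar r=\sup_k\|r_k\|$, the result is

$$\|x_t-\theta^*\|^2+\frac2N\sum_{k=s}^{t-1}\frac{h_k(x_k)}k\le(R+\bar r+\|\theta^*\|)^2+8\beta A+8\sum_{k\ge1}b_k\|r_k\|+4\beta^2.$$

The right side is finite by (8) and does not depend on $s$ or $t$. Both terms on the left are nonnegative, and $\|\theta_{i,t}\|\le\|x_t\|+\bar r+A$. The lemma follows. ∎

**Lemma 4.** *All steps from some time on are regular.*

*Proof.* Let $\sigma_k=\max_i\sigma_{i,k}$, which increases by $0$ or $1$ at each step, and let

$$p_k=\max\{\|\theta_{i,k}\|:\sigma_{i,k}=\sigma_k\}.$$

Three facts follow from (1)–(4).

(a) *Truncation numbers never decrease, and $\sigma_{i,k+D}\ge\sigma_k$ for all $i$.* Indeed, $\sigma_{i,k+1}\ge\sigma_{j,k}$ whenever $w_{ij}(k)>0$, and all entries of $\Phi(k+D-1,k)$ are positive.

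(b) *If $\sigma_{i,k+1}>\sigma_{i,k}$, then $\theta_{i,k+1}=0$.* In this case the last indicator in (2) or the indicator in (3) vanishes.

(c) *If $\hat\sigma_{i,k}=\sigma_k$, then $\|\theta'_{i,k+1}\|\le p_k+\beta$.* This follows from (2) and $b_k\le\beta$.

Suppose that $\sigma_k\to\infty$. For an integer $m>\sigma_1$, let $\tau,\dots,t$ be the times at which $\sigma_k=m$. By (b), $p_\tau=0$. For $\tau\le k<t$, an agent with $\sigma_{i,k+1}=m$ either has just raised its truncation number or has $\sigma_{i,k}=\hat\sigma_{i,k}=m$. Hence (b) and (c) give $p_{k+1}\le p_k+\beta$.

If $t\le\tau+D$, it follows that $p_t\le D\beta$. Otherwise, by (a), all truncation numbers equal $m$ at times $\tau+D,\dots,t$. Lemma 3 then applies with $s=\tau+D$ and $R=D\beta$, and gives $p_t\le K(D\beta)$.

Since $\sigma_{t+1}=m+1$, some agent has $\hat\sigma_{i,t}=m$ and $\|\theta'_{i,t+1}\|>m$. By (c),

$$m<\beta+\max\{D\beta,K(D\beta)\},$$

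which is false for large $m$. Thus $\sigma_k$ is eventually constant, and by (a) all truncation numbers eventually equal this constant. ∎

*Proof of Theorem 1.* By Lemma 4, all steps from some time $s$ on are regular. Lemma 3, with $R=\max_i\|\theta_{i,s}\|$ and $t$ arbitrary, shows that

$$\{x_k\}\text{ is bounded},\qquad\delta_k\to0,\qquad\sum_k\frac{h_k(x_k)}k<\infty.\tag{13}$$

As $\|\theta_{i,k}-x_k\|\le\delta_k+\|r_k\|\to0$, it suffices to show that every limit point $x$ of $\{x_k\}$ equals $\theta^*$.

Fix $\varepsilon>0$, and put $I_n=\{k:n\le k\le(1+\varepsilon)n\}$. By (9),

$$\gamma_n:=\frac1n\sum_{k\in I_n}g_k\to\varepsilon\mu,\qquad\frac1n\sum_{k\in I_n}h_k(x)\to\varepsilon H(x).$$

For $n\ge s$ and $k\in I_n$, (10) gives $\|x_k-x_n\|\le2\gamma_n$. Since $h_k$ is nonnegative and $2g_k$-Lipschitz,

$$\frac1n\sum_{k\in I_n}h_k(x)\le(1+\varepsilon)\sum_{k\ge n}\frac{h_k(x_k)}k+2\gamma_n\big(\|x_n-x\|+2\gamma_n\big).$$

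Let $n\to\infty$ along a subsequence with $x_n\to x$. The series on the right tends to zero by (13), so

$$\varepsilon H(x)\le4\mu^2\varepsilon^2.$$

As $\varepsilon$ is arbitrary, $H(x)=0$, and Lemma 1 gives $x=\theta^*$. ∎

## 5. An Example

The following system shows what C1′) adds and why a pathwise argument is useful. Take $N=l=2$ and $W(k)=\frac12\mathbf 1\mathbf 1^T$. Let $\{\eta_k\}$ be iid standard Gaussian and let $\{\xi_k\}$ be iid standard Cauchy, independent of $\{\eta_k\}$. Set

$$\phi_{1,k}=(\eta_k,0)^T,\qquad\phi_{2,k}=(0,\eta_k)^T,\qquad d_{1,k}=\xi_k,\qquad d_{2,k}=\xi_{k+2}.$$

Conditions C1′) and C2)–C4) hold, so both agents recover $\theta^*$, although each measures only one coordinate. Condition C1) fails, because the regressors are unbounded and have no density on $\mathbb R^2$.

Here $\theta_{1,k}$ is computed from $\theta_{2,k-1}$, which already involves $d_{2,k-1}=d_{1,k+1}$. An agent's next noise therefore cannot be treated as independent of its current estimate, as the usual supermartingale proof for stochastic subgradient methods would require. The hypotheses of [1] permit the same dependence, since they say nothing about the joint law of different agents. Inequality (12) is unaffected by it.

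## 6. Concluding Remarks

The finiteness of the truncations and the convergence of the estimates both come from summing (12). Ergodicity and the excitation condition are needed only to identify the limit points. The authors of [1] asked whether the boundedness of the regressors could be relaxed, and Theorem 1 shows that a finite second moment suffices, with no mixing rate or input density.

We have not addressed convergence rates. It would also be natural to treat noise that is only stationary and ergodic, as [2] does for a single agent.

## Appendix

*Proof of (6).* Fix $j$ and $s$, and let $S_n=\{i:\Phi_{ij}(s+n-1,s)>0\}$. Then $S_0=\{j\}$, and the self-loops give $S_n\subseteq S_{n+1}$. If $S_n\ne\mathcal V$, some link of $\mathcal E_\infty$ leaves $S_n$. That link occurs within the next $B$ steps, so $S_{n+B}$ is strictly larger than $S_n$. Hence $S_D=\mathcal V$, which is the first claim.

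Every entry of a product of $D$ consecutive weight matrices is therefore at least $\kappa^D$. Such a product can be written as $\kappa^DJ+(1-\kappa^D)Q$, where $J=\mathbf 1\mathbf 1^T/N$ and $Q$ is doubly stochastic. Now $JQ=QJ=J$ for every doubly stochastic $Q$. A product of $n$ consecutive weight matrices thus equals $(1-a)J+aQ'$, with $Q'$ doubly stochastic and $a=(1-\kappa^D)^{\lfloor n/D\rfloor}$. Its entries differ from $1/N$ by at most $a$. The second claim follows with $c=(1-\kappa^D)^{-1}$ and $\rho=(1-\kappa^D)^{1/D}$. ∎

**Theorem A** ($L^2$ martingale convergence, [10, Ch. 12]). *If $\{X_n\}$ is a martingale difference sequence in $\mathbb R^l$ with $\sum_n\mathbb E\|X_n\|^2<\infty$, then $\sum_nX_n$ converges a.s. and in $L^2$, and $\mathbb E\|\sum_{n\ge k}X_n\|^2=\sum_{n\ge k}\mathbb E\|X_n\|^2$.*

**Theorem B** (ergodic theorem, [11, Ch. 2]). *Let $\{X_k\}$ be stationary and ergodic, and let $\{Y_k\}$ be iid and independent of $\{X_k\}$. If $f$ is measurable and $\mathbb E|f(X_1,Y_1)|<\infty$, then $n^{-1}\sum_{k=1}^nf(X_k,Y_k)\to\mathbb Ef(X_1,Y_1)$ a.s.*

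Theorem B is Birkhoff's theorem for the pair sequence. That sequence is ergodic because an iid sequence is weakly mixing, and the product of an ergodic system with a weakly mixing one is ergodic.
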